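# Popularity Regression with a Hard Threshold: Estimation Faster than the Square Root of the Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the popularity regression-based latent space model of Gao, Huang, Pan and Wang (2026), the reach of a node is log-linear in its features. With $N$ nodes and average degree of order $N^\delta$, their fastest estimators converge at rate $N^{(1+\delta)/2}$, the square root of the number of edges. We ask whether this limit comes from the number of edges or from the softness of the link function. We assume one-dimensional latent positions, light-tailed features independent of the positions, Lipschitz densities for both, a nonzero regression coefficient, and $0<\delta<1$. When the link is a hard threshold, the optimal rate is exactly $N^{1/2+\delta}$. We attain it with an asymptotically normal estimator built from contrasts of in-degrees. The matching lower bound holds for every monotone link satisfying two mild conditions, so no such link permits a faster rate. With observed positions, the hard-threshold rate would be $N^{1+\delta}$. Hiding the positions therefore costs a factor of order $N^{1/2}$.

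## 1. INTRODUCTION

Latent space models explain the ties of a network by distances between unobserved positions (Hoff et al., 2002). They account naturally for reciprocity and transitivity, and their likelihood theory is now well developed for smooth link functions (Li et al., 2023; Tian et al., 2026). To accommodate degree heterogeneity in directed networks, Chang et al. (2019) gave each node a popularity parameter, which sets the distance from which it attracts followers.

Gao et al. (2026) regress this parameter on nodal features. Their model, called PoRe-LSM, uses a Gaussian link, which they adopt as a soft substitute for a hard threshold. For average degree of order $N^\delta$ with $\delta<1/2$, their degree-based estimators converge at rate $N^{1/2}$. Their estimators based on reciprocity, transitivity and common neighbors all converge at rate $N^{(1+\delta)/2}$. They explain this by counting each edge as one observation, and conclude informally that no estimator can be faster. This count does not involve the link function. It is therefore natural to ask whether it survives the hard threshold, and what the best rate over all links is.

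Earlier work on hard thresholds mainly concerns recovery of the geometry. Díaz et al. (2020), Arias-Castro et al. (2021) and Dani et al. (2021) estimate positions or distances when all nodes share one radius. The closest model is that of Hashimoto et al. (2015), who consistently recover a radius that varies continuously with position. With an observed design, parameters that determine a discontinuity can often be estimated at rate equal to the sample size (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Here the design is hidden, and we know of no earlier optimal rate for covariate-dependent radii.

We answer both questions for one-dimensional positions, as in the theorems of Gao et al. (2026). We assume continuous features, a nonzero coefficient, and the regularity conditions (C1)–(C3) below. For every $\delta\in(0,1)$, the optimal rate under the hard threshold is $N^{1/2+\delta}$, with no logarithmic factor. No monotone link satisfying (C4) allows a faster rate. The edge count gives the right bound for the Gaussian link, but it understates the hard-threshold rate by the square root of the average degree.

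Two ideas are used. For the upper bound, we combine in-degrees with weights in the null space of a block of the adjacency matrix, which cancels most of their noise. This resembles the elimination of fixed effects by differencing (Abowd et al., 1999; Graham, 2017). Dani et al. (2021) exploit a related cancellation between two nearly equal neighborhoods. For the lower bound, revealing the positions gives away too much. We instead trade each edge change caused by the coefficient for a small movement of one hidden position.

Section 2 presents the model and explains the cancellation. Section 3 gives the estimator and the lower bound. Section 4 compares them with the case of observed positions, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Model and Notation

Let $A=(a_{ij})$ be the adjacency matrix of a directed network on $N$ nodes, where $a_{ij}=1$ means that $i$ follows $j$, and $a_{ii}=0$. Node $j$ has an observed feature vector $X_j\in\mathbb R^p$, a hidden position $Z_j\in\mathbb R$, and popularity $\gamma_j=\exp(\alpha_N+X_j^\top\beta)$. Given all features $\mathbb X$ and positions $\mathbb Z$, the edges are independent, with
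$$P(a_{ij}=1\mid\mathbb X,\mathbb Z)=K(|Z_i-Z_j|/\gamma_j),\qquad i\ne j. \tag{2.1}$$
Gao et al. (2026) take $K(u)=\exp(-u^2/2)$. The hard threshold is $K(u)=1\{u\le1\}$, that is,
$$a_{ij}=1\{Z_i\in I_j\},\qquad I_j=[Z_j^-,Z_j^+],\qquad Z_j^\pm=Z_j\pm\gamma_j. \tag{2.2}$$

Write $r=\exp(\alpha_N)$, $g_j=\exp(X_j^\top\beta)$ and $n=Nr$. Then $\gamma_j=rg_j$, and the average degree has order $n$. A dot on a function of $b$ denotes its derivative in $b$. We write "whp" for "with probability tending to one".

### 2.2. Nodal Degree under a Hard Threshold

We first describe the method informally. The in-degree of $j$ counts the positions in $I_j$. Even with a known local density, it measures $\gamma_j$ only to relative accuracy $n^{-1/2}$. Averaging $N$ independent errors of this size would give the edge-count rate $(Nn)^{1/2}$.

Under (2.2), however, all these errors are increments of one empirical process. For weights $h_j$, put $H(z)=\sum_jh_j1\{z\in I_j\}$. For any node $i$ that carries no weight,
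$$\sum_ja_{ij}h_j=H(Z_i),\qquad 2\sum_jh_j\gamma_j=\int H(z)\,dz. \tag{2.3}$$
The noise in a weighted sum of in-degrees is thus governed by the size of $H$, which is $n^{1/2}$ for weights with random signs.

Now require $H$ to vanish at the positions of a fixed fraction of the nodes. By (2.3), this is an observable linear constraint. Between consecutive zeros, $H$ typically has only a few jumps, so it has order one. This gains a factor $n^{1/2}$. The main tasks are to show that such weights retain information about every direction of $\beta$, and to remove the bias they create.

## 3. PARAMETER ESTIMATION

### 3.1. A Degree-Contrast Estimator

Fix an integer $m\ge4$ and a closed cube $\mathcal X\subset\mathbb R^p$. Choose disjoint deterministic node sets $S_1,\dots,S_4$ with $|S_1|=\lfloor N/m\rfloor$ and $|S_2|=|S_3|=|S_4|=M=\lfloor N/4\rfloor$. We call the nodes of $S_1$ *anchors*. Define
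$$S_k^\circ=\{j\in S_k:X_j\in\mathcal X\},\qquad d_j=\sum_{i\in S_1}a_{ij},$$
$$\widehat\mu(b)=\frac1{|S_1|}\sum_{j\in S_1^\circ}e^{X_j^\top b},\qquad \pi(x,b)=\frac{e^{x^\top b}}{\widehat\mu(b)}.$$
The degree-contrast (DC) estimator is computed in three stages.

First, obtain a pilot $\widetilde\beta$ by Poisson regression on the anchors. It solves
$$\sum_{j\in S_1^\circ}d_jX_j\Big/\sum_{j\in S_1^\circ}d_j=\nabla\log\widehat\mu(\widetilde\beta). \tag{3.1}$$

Second, let $J$ consist of those $j\in S_2^\circ$ for which $d_j$ is at least half of its average over $S_2^\circ$. Divide $\mathcal X$ into $\lceil\log N\rceil^p$ congruent subcubes, and let $\check X_j$ be the center of the one containing $X_j$. Choose $h_j\in\mathbb R^p$, $j\in J$, to minimize $\max_j\|h_j\|_\infty$ subject to
$$\sum_{j\in J}a_{ij}h_j=0\quad(i\in S_1),\qquad \frac1N\sum_{j\in J}h_j\,\dot\pi(\check X_j,\widetilde\beta)^\top=\mathbf I_p. \tag{3.2}$$
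This is a linear program with $O(N)$ variables and constraints. Ties are broken lexicographically.

Third, for $i\in S_3$ and $j\in J$, define
$$O_i=\sum_{k\in S_4^\circ}a_{ik},\qquad D_j=\sum_{i\in S_3}\frac{a_{ij}}{1+O_i},\qquad \Psi(b)=\frac1N\sum_{j\in J}h_j\{D_j-\pi(X_j,b)\}.$$
Dividing by the out-degree of each follower compensates for the unknown local density. Starting from $\widetilde\beta$, apply the update $b\leftarrow b+\Psi(b)$ a total of $\lceil3\log N\rceil$ times, and call the result $\widehat\beta_{\rm dc}$. If any stage is undefined, set $\widehat\beta_{\rm dc}=0$. The covariance is estimated by
$$\widehat{\mathbf V}=\frac1{N^2}\sum_{i\in S_3}\frac{H_iH_i^\top}{(1+O_i)^2},\qquad H_i=\sum_{j\in J}a_{ij}h_j.$$

We impose the following conditions.

- **(C1)** (Features and Positions) The $Z_i$ are i.i.d. with a Lipschitz density $f$ on $\mathbb R$. The $X_i$ are i.i.d. and independent of the positions. They have a Lipschitz density $q$ on $\mathbb R^p$ that is positive on $\mathcal X$, and $E\exp(X_i^\top b)<\infty$ for every $b$.
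- **(C2)** (Density Level) $\alpha_N=\log C_\alpha-(1-\delta)\log N+o(1)$, with $C_\alpha>0$ and $0<\delta<1$.
- **(C3)** (Nonzero Coefficient) $\beta\in\mathcal B$, where $\mathcal B$ is a sufficiently small fixed closed ball around some $\beta_0\ne0$.

Normal positions and nondegenerate normal features satisfy (C1). The coefficient may vary with $N$ inside $\mathcal B$, so the results are uniform over that ball.

**Theorem 1 (Asymptotic Properties of DC).** *Assume the hard threshold (2.2) and (C1)–(C3). There is a constant $m_0$, depending only on $f,q,\mathcal X$ and $\mathcal B$, such that for every fixed $m\ge m_0$,*
$$\widehat{\mathbf V}^{-1/2}(\widehat\beta_{\rm dc}-\beta)\xrightarrow{d}N(0,\mathbf I_p).$$
*Both $N^{1+2\delta}\widehat{\mathbf V}$ and its inverse are $O_p(1)$. In particular, $\widehat\beta_{\rm dc}-\beta=O_p(N^{-1/2-\delta})$.*

Theorem 1 is proved in Appendix A.1. Neither the estimator nor its standard errors use $f$, $\alpha_N$ or $\delta$, and no position is estimated. We do not give a numerical value for $m_0$.

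### 3.2. A Lower Bound for General Links

We next ask whether another estimator, or another link, could do better. We allow any fixed link of the following type.

- **(C4)** (Link Function) $K:[0,\infty)\to[0,1]$ is nonincreasing with $K(0)>0$. Moreover, $\int_0^\infty uK(u)\,du<\infty$ and $K(0)-K(u)=O(u)$ as $u\downarrow0$.

This includes the hard, Gaussian, exponential and logistic links. Let $P_b$ be the law of $(A,\mathbb X)$ when the coefficient is $b$, with $f,q,K$ and $\alpha_N$ fixed and known.

**Theorem 2 (Lower Bound).** *Assume (2.1) and (C1)–(C4). There are constants $c,C>0$ such that, for all large $N$ and all $b,b'\in\mathcal B$,*
$$d_{\rm TV}(P_b,P_{b'})\le CN^{1/2+\delta}\|b-b'\|.$$
*Consequently, every estimator $\widehat b$ based on $(A,\mathbb X)$ satisfies*
$$\sup_{b\in\mathcal B}P_b\big(\|\widehat b-b\|\ge cN^{-1/2-\delta}\big)\ge1/4. \tag{3.3}$$

Theorem 2 is proved in Appendix A.2. Together, the two theorems identify $N^{1/2+\delta}$ as the minimax rate over $\mathcal B$ for the hard threshold, and as the best rate among all links satisfying (C4).

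**Remark 1.** For the Gaussian link, the conclusion of Gao et al. (2026) is correct. Put $u_{ij}=|Z_i-Z_j|/\gamma_j$. Even with observed positions, the Fisher information in a unit direction $t$ is
$$\sum_{i\ne j}E\big\{(X_j^\top t)^2u_{ij}^4/(e^{u_{ij}^2/2}-1)\big\}=O(Nn).$$
The edge count works there because the information per edge is finite.

## 4. COMPARISON WITH OBSERVED POSITIONS

The next result measures what is lost by hiding the positions.

**Theorem 3 (Rate with Observed Positions).** *Assume (2.2) and (C1)–(C3), and suppose that $\mathbb Z$ is also observed. The set of intercepts and coefficients that reproduce $A$ contains $(\alpha_N,\beta)$ and has diameter $O_p(N^{-1-\delta})$. This rate is optimal: (3.3) holds in this experiment with $N^{-1-\delta}$ in place of $N^{-1/2-\delta}$.*

Theorem 3 is proved in Appendix A.3. The rate $N^{1/2+\delta}$ therefore lies strictly between the edge-count rate and the rate with observed positions.

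**Remark 2.** The total variation bound in Theorem 2 fails at $\beta=0$, where every hard-threshold edge is reciprocated. For small $\beta$, count the pairs with $X_i,X_j\in\mathcal X$ and $\gamma_i<|Z_i-Z_j|\le\gamma_j$. As in Appendix A.3, this count has mean $\Lambda\asymp Nn\|\beta\|$ and variance $O(\Lambda+\Lambda^2/N)$. An unreciprocated edge therefore appears whp once $\|\beta\|\gg N^{-1-\delta}$.

## 5. CONCLUDING REMARKS

Several questions remain open. First, we have found the optimal rate but not the optimal variance, and DC uses only part of the network. Second, our upper bound relies on intervals and does not cover latent dimension two or more. Third, DC uses the exact threshold, so missing edges or a nearly hard link would call for a modified method. Lastly, we have not treated purely discrete features, for which arithmetic relations among the radii may matter.

## APPENDIX

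Constants $c,C>0$ may change from line to line. They depend neither on $N$ nor on $\beta\in\mathcal B$. For the Bernstein, bounded-differences and Efron–Stein inequalities, see Boucheron et al. (2013).

### A.1. Proof of Theorem 1

Constants may depend on $m$, except in Step 2. Put $g(x)=e^{x^\top\beta}$ and $\mu(b)=E[e^{X^\top b}1\{X\in\mathcal X\}]$. Abbreviate $\mu=\mu(\beta)$ and $\widehat\mu=\widehat\mu(\beta)$. On $\mathcal X$, both $g$ and $q$ are bounded above and away from zero.

**Step 1: The pilot and the selected nodes.** For $X_j\in\mathcal X$, given $(Z_j,X_j)$, the count $d_j$ is binomial with mean $2r|S_1|\{g_jf(Z_j)+O(r)\}$. Since $r|S_1|\asymp N^\delta$, Bernstein's inequality gives
$$\max_{j\in S_1^\circ\cup S_2^\circ}\big|d_j/(2r|S_1|)-g_jf(Z_j)\big|=o_p(1). \tag{A.1}$$
By the law of large numbers and the independence of $Z$ and $X$, the left side of (3.1) equals $\nabla\log\mu(\beta)+o_p(1)$. The convex function $\log\widehat\mu(\cdot)$ and its first two derivatives converge locally uniformly in probability to those of $\log\mu(\cdot)$, whose Hessian is positive definite. Hence $\widetilde\beta$ exists whp and $\widetilde\beta-\beta=o_p(1)$.

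Let $\bar g=E\{g(X)\mid X\in\mathcal X\}$. By (A.1), the cutoff defining $J$, divided by $2r|S_1|$, equals $\bar g\|f\|_2^2/2+o_p(1)$. This has two consequences whp.

- Every $j\in J$ has $f(Z_j)\ge2c_0$, for a constant $c_0>0$.
- $J$ contains every $j\in S_2$ with $(Z_j,X_j)\in\mathcal Z_0\times\mathcal X_0$. Here $\mathcal Z_0$ is an interval on which $f\ge0.8\|f\|_2^2$, and $\mathcal X_0\subset\mathcal X$ is a ball on which $g\ge0.8\bar g$. One ball serves all $\beta\in\mathcal B$ because $\mathcal B$ is small.

Let $\mathcal Z=\{f\ge c_0\}$, a compact set, and let $\ell=(\log N)^2/N$. The anchor positions cut the line into open intervals, which we call *gaps*. For $z\in\mathcal Z$, the gap $G(z)$ containing $z$ satisfies
$$P\{|G(z)|>u\}\le2e^{-cNu},\qquad 0<u\le\ell. \tag{A.2}$$
A union bound over grid intervals of length $\ell/4$ shows that, whp, every gap meeting $\mathcal Z$ has length at most $\ell$.

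**Step 2: The weights are bounded.** Put $u_t(x)=g(x)\,t^\top\{x-\nabla\log\mu(\beta)\}/\mu$. We claim that there are $c_1,c_2>0$ such that, for large $N$, every unit vector $t$ and every Borel function $F$,
$$P\big\{(Z,X)\in\mathcal Z_0\times\mathcal X_0,\ |u_t(X)-F(Z^+)+F(Z^-)|>c_1\big\}\ge c_2. \tag{A.3}$$

Draw $x_1,x_2,x_3$ independently and uniformly from a small ball concentric with $\mathcal X_0$. Let $x_4$ be the point on the line $x_1+\mathbb R\beta$ with $g(x_4)=g(x_2)+g(x_3)-g(x_1)$. If the ball is small enough, then $x_4\in\mathcal X_0$. The point $x_4$ has a bounded density, because its projection on $\beta^\perp$ is that of $x_1$, and $g(x_4)$ has a bounded density given $(x_1,x_3)$. Consider
$$W_t=u_t(x_1)+u_t(x_4)-u_t(x_2)-u_t(x_3).$$

This function of $(x_1,x_2,x_3)$ is not identically zero. If $t$ is not parallel to $\beta$, moving $x_2$ along the projection of $t$ on $\beta^\perp$ changes it. If $t$ is parallel to $\beta$, then $u_t$ is a nonzero multiple of $g\log g$ plus a multiple of $g$. Strict convexity then gives $W_t\neq0$ when $x_2=x_3$ and $g(x_1)\ne g(x_2)$. By continuity and compactness, $E|W_t|$ is bounded below uniformly in $t$ and $\beta$. Since $W_t$ is bounded, $P(|W_t|>4c_1)\ge c$ for some $c_1>0$.

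Draw $y$ independently and uniformly from the middle third of $\mathcal Z_0$, and put $l_k=2rg(x_k)$. Attach to $x_1,\dots,x_4$ the intervals
$$[y,y+l_1],\quad[y,y+l_2],\quad[y+l_1-l_3,y+l_1],\quad[y+l_1-l_3,y+l_2].$$
The $k$th interval has length $l_k$. The increments of $F$ over these intervals cancel when taken with the signs in $W_t$. Thus, when $|W_t|>4c_1$, one of the four residuals in (A.3) exceeds $c_1$. Each pair consisting of a midpoint and its $x_k$ has a bounded density supported in $\mathcal Z_0\times\mathcal X_0$, where $f(z)q(x)$ is bounded below. This proves (A.3).

Now condition on the anchors. For $\lambda\in\mathbb R^{S_1}$, take $F(z)=\sum_{i\in S_1}\lambda_i1\{Z_i\le z\}$. Almost surely, $F(Z_j^+)-F(Z_j^-)=\sum_i\lambda_ia_{ij}$ for $j\in S_2$. As $(t,\lambda)$ varies, the residuals form a vector space of functions of $(z,x)$ of dimension at most $|S_1|+p$. The subsets of $\mathcal Z_0\times\mathcal X_0$ on which a residual exceeds $c_1$ therefore have VC dimension at most $|S_1|+p+1$. The event in (A.3) is a disjoint union of two such sets.

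For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies in $M$ i.i.d. observations is at most $C\sqrt{v/M}$, with $C$ absolute (Vershynin, 2018, Theorem 8.3.23). By bounded differences, the deviation over $S_2$ is whp at most $C/\sqrt m$. For $m\ge m_0$, all the events in (A.3) therefore have empirical frequency at least $c_2/2$.

By Step 1, $t^\top\dot\pi(\check X_j,\widetilde\beta)=u_t(X_j)+o_p(1)$ uniformly in $j\in J$ and unit $t$. Hence, whp, for some $c_3>0$,
$$\frac1N\sum_{j\in J}\Big|t^\top\dot\pi(\check X_j,\widetilde\beta)-\sum_{i\in S_1}\lambda_ia_{ij}\Big|\ge c_3\|t\|\qquad\text{for all }t,\lambda. \tag{A.4}$$
Equip $\mathbb R^J$ with the norm $N^{-1}\sum_j|v_j|$. On the subspace of vectors appearing in (A.4), the map to the coordinate $t_k$ is a well-defined linear functional of norm at most $1/c_3$. By the Hahn–Banach theorem, it extends to a functional $v\mapsto N^{-1}\sum_jh_{jk}v_j$ with $|h_{jk}|\le1/c_3$. These coefficients satisfy (3.2). Thus, whp, the linear program is feasible and its value is at most $1/c_3$.

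**Step 3: The size of $H$.** Let $H(z)=\sum_{j\in J}h_j1\{z\in I_j\}$, which whp is supported in $\mathcal Z$. We show that
$$\|H\|_\infty=O_p(\log^2N),\qquad\int\|H\|^2=O_p(1),\qquad\Big(\int HH^\top\Big)^{-1}=O_p(1). \tag{A.5}$$

Let $k(G)$ count the endpoints $Z_j^\pm$, $j\in S_2$, in a gap $G$. Since $H$ vanishes at every anchor, $\|H\|\le Ck(G)$ on $G$. Given the anchors, $k(G)$ is a sum of two binomial variables, each with mean at most $\|f\|_\infty N|G|$. Bernstein's inequality gives $k(G)\le C\log^2N$ whp for all gaps of length at most $\ell$. By (A.2), $E[k(G(z))^21\{|G(z)|\le\ell\}]\le C$ for $z\in\mathcal Z$. These facts prove the first two claims.

For the third, (3.2) and the Cauchy–Schwarz inequality give $\sum_j(t^\top h_j)^2\ge c_4N$ for all unit $t$, with $c_4>0$. Fix a small $\eta>0$. Call $j\in S_2^\circ$ *crowded* if another endpoint from $S_2$ lies within $\eta/N$ of $Z_j^-$. The expected number of crowded nodes is at most $C\eta N$. Outside an event of probability $C\eta+o(1)$, they therefore contribute at most $c_4N/2$ to the last sum.

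For every other $j\in J$, the function $t^\top H$ jumps by $t^\top h_j$ at $Z_j^-$ and is constant for a distance $\eta/(2N)$ on either side. These neighborhoods are disjoint. Hence $\int(t^\top H)^2\ge c_4\eta/8$ for all unit $t$. Since $\eta$ is arbitrary, (A.5) follows.

**Step 4: The conditional mean of $H$.** Let $X_j^\perp$ be the projection of $X_j$ on $\beta^\perp$. Let $\mathcal F$ be the $\sigma$-field generated by the positions and features of the anchors and, for each $j\in S_2$, by

- the vector $X_j^\perp$;
- the subcube containing $X_j$, if there is one;
- the gaps $G_j^-$ and $G_j^+$ containing its endpoints.

Then $J$ and $h$ are $\mathcal F$-measurable, and the nodes of $S_2$ remain independent given $\mathcal F$. We work on the event that the weights are bounded by $1/c_3$ and that, for each $j\in J$, the gaps $G_j^\pm$ have length at most $\ell$ and their convex hull lies in $\mathcal Z$. This event is $\mathcal F$-measurable and holds whp.

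For $j\in J$, the conditional density of $(Z_j^-,Z_j^+)$ on $G_j^-\times G_j^+$ is proportional to
$$f\Big(\frac{z^-+z^+}2\Big)\frac{q(x(v))}{v}\,1\{x(v)\text{ lies in the subcube of }j\},$$
where $v=(z^+-z^-)/(2r)$ and $x(v)=X_j^\perp+\beta\log v/\|\beta\|^2$. Across this rectangle, $v$ and $x(v)$ vary by $O(\ell/r)=o(1)$.

Let $\tau_j$ be the total variation distance between this law and the uniform law on the rectangle. If the indicator equals one throughout, the Lipschitz conditions give $\tau_j\le C\ell/r$. Otherwise $X_j$ is within $C\ell/r$ of a face of a subcube, an event of probability $O(\ell\log N/r)$. Therefore $\sum_{j\in J}\tau_j=O_p(N\ell\log N/r)$.

Because $H$ vanishes at both ends of a bounded gap $G$, for $z\in G$ we have
$$H(z)=\sum_{j:G_j^-=G}h_j1\{Z_j^-\le z\}-\sum_{j:G_j^+=G}h_j1\{Z_j^+<z\},\qquad\sum_{j:G_j^-=G}h_j=\sum_{j:G_j^+=G}h_j.$$
If all these endpoints were uniform on $G$, the mean of $H(z)$ would be zero. Thus $\bar H(z)=E\{H(z)\mid\mathcal F\}$ has norm at most $C\sum\tau_j$, summed over the nodes of $J$ with an endpoint in $G$. It follows that $\|\bar H\|_1\le C\ell\sum_{j\in J}\tau_j$ and $\|\bar H\|_\infty=O_p(\log^2N)$. Consequently,
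$$\|\bar H\|_1=O_p(\log^5N/n),\qquad\|\bar H\|_2=o_p(1). \tag{A.6}$$

Next let $\varphi$ be a bounded function on $\mathcal Z$ determined by $\mathcal F$ and the nodes of $S_4$. Given these, the variables $\int_{I_j}\varphi$ are independent, and each ranges over an interval of length at most $2\ell\|\varphi\|_\infty$. Hence
$$\int(H-\bar H)\varphi=O_p\big(N^{-1/2}\log^2N\,\|\varphi\|_\infty\big). \tag{A.7}$$
Taking $\varphi=1$ and using (A.6) gives $\int H=o_p(1)$.

**Step 5: The bias.** Put $O(z)=\sum_{k\in S_4^\circ}1\{z\in I_k\}$ and $w(z)=1/\{1+O(z)\}$. On $\mathcal Z$, define $\varepsilon=2r\mu Mfw-\mu/\widehat\mu$. By (2.3),
$$\Psi(\beta)=\frac1N\sum_{i\in S_3}\Big\{H(Z_i)w(Z_i)-\int Hwf\Big\}+\frac1{2n\mu}\int H\varepsilon. \tag{A.8}$$
We show that $\int H\varepsilon=o_p(N^{-1/2})$.

For $z\in\mathcal Z$, the count $O(z)$ is binomial with parameters $M$ and $\zeta(z)=2r\mu f(z)\{1+O(r)\}$. Apply Bernstein's inequality on a grid of mesh $1/N$, with the intervals enlarged or shrunk by $1/N$. This gives $\sup_{\mathcal Z}|O-M\zeta|=O_p(\sqrt{n\log N})$. Since $\widehat\mu-\mu=O_p(N^{-1/2})$, we obtain $\|\varepsilon\|_\infty=O_p(\sqrt{\log N/n}+r)$. By (A.7) and (C2), $\int(H-\bar H)\varepsilon=o_p(N^{-1/2})$.

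Write $\varepsilon=\varepsilon_0+\varepsilon_1$, with $\varepsilon_1=2r\mu Mf(w-Ew)$. The identity
$$Ew=\frac{1-(1-\zeta)^{M+1}}{(M+1)\zeta}$$
gives $\|\varepsilon_0\|_\infty=O_p(r+N^{-1/2})$. Since $r/n=1/N$, (A.6) yields $\int\bar H\varepsilon_0=o_p(N^{-1/2})$.

For $\varepsilon_1$, fix a function $\varphi$ supported in $\mathcal Z$. Let $O^{(k)}$ be the count without node $k\in S_4$. Removing that node changes $2r\mu M\int\varphi fw$ by at most
$$Cn\,1\{X_k\in\mathcal X\}\int_{I_k}|\varphi|\,(1+O^{(k)})^{-2}.$$
On $\mathcal Z$ we have $E(1+O^{(k)})^{-4}\le Cn^{-4}$. By the Cauchy–Schwarz inequality and independence, the mean square of this change is at most $Cn^2r^2n^{-4}\|\varphi\|_2^2=C\|\varphi\|_2^2/N^2$. The Efron–Stein inequality gives $E(\int\varphi\varepsilon_1)^2\le C\|\varphi\|_2^2/N$. Since $\bar H$ is independent of the nodes of $S_4$, (A.6) gives $\int\bar H\varepsilon_1=o_p(N^{-1/2})$.

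**Step 6: The limit distribution.** Condition on the nodes of $S_1\cup S_2\cup S_4$. The vectors $T_i=nH(Z_i)w(Z_i)$, $i\in S_3$, are then i.i.d. Whp, $nw$ and $f$ are bounded above and away from zero on $\mathcal Z$. By (A.5), the $T_i$ are bounded by $O_p(\log^2N)$, and their second moment matrix $\Sigma$ and its inverse are $O_p(1)$. Their mean is
$$\frac{N}{2\mu M}\int H\,(\varepsilon+\mu/\widehat\mu)=o_p(1).$$
Lindeberg's theorem therefore applies conditionally, and Chebyshev's inequality gives $M^{-1}\sum_iT_iT_i^\top=\Sigma+o_p(1)$. Since $\widehat{\mathbf V}=(Nn)^{-2}\sum_iT_iT_i^\top$, both $Nn^2\widehat{\mathbf V}$ and its inverse are $O_p(1)$. By (A.8) and Step 5,
$$\widehat{\mathbf V}^{-1/2}\Psi(\beta)\xrightarrow{d}N(0,\mathbf I_p).$$

Finally, (3.2) and the bound on the weights give, whp,
$$\|\mathbf I_p+\dot\Psi(b)\|\le C\big(\|b-\widetilde\beta\|+1/\log N\big)\qquad\text{for }\|b-\beta\|\le1.$$
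Thus, whp, $b\mapsto b+\Psi(b)$ maps a small ball of fixed radius around $\beta$ into itself, with Lipschitz constant at most $1/2$. Its fixed point $b^*$ satisfies $\|b^*-\beta\|\le2\|\Psi(\beta)\|$. The last display then gives $b^*-\beta=\Psi(\beta)+o_p(\|\Psi(\beta)\|)$. After $\lceil3\log N\rceil$ iterations, $\|\widehat\beta_{\rm dc}-b^*\|=O_p(N^{-2})$, which is negligible. This proves the theorem. $\square$

### A.2. Proof of Theorem 2

**Step 1: Random thresholds.** The network with link $K$ is obtained from the one with link $K/K(0)$ by deleting edges independently. This cannot increase total variation, so assume $K(0)=1$. Take i.i.d. positive variables $\xi_{ij}$, independent of $(\mathbb X,\mathbb Z)$, with $P(\xi_{ij}>u)=K(u)$ for almost every $u$. We may then write
$$a_{ij}=1\{|Z_i-Z_j|\le R_{ij}\},\qquad R_{ij}=\gamma_j\xi_{ij}.$$
By (C4), $E\xi_{ij}^2<\infty$ and $P(\xi_{ij}\le u)\le Cu$.

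The Lipschitz density $q$ is bounded, and it is at least $q(x)/2$ on a ball of radius $cq(x)$ around $x$. The exponential moments thus give $q(x)^{p+1}\le Ce^{-\|x\|}$. Hence $X^\top b$ has a density bounded uniformly over $b\in\mathcal B$. For all $\epsilon>0$, it follows that
$$P(|y\gamma_l-v|\le\epsilon)\le C\epsilon/v\qquad(y\in\mathbb R,\ v>0), \tag{A.9}$$
$$P(|R_{kl}-v|\le\epsilon)\le C\sqrt{\epsilon/r}\qquad(v\in\mathbb R). \tag{A.10}$$
For (A.10), note that $P(R_{kl}\le u)\le Cu/r$ and that the density of $R_{kl}$ is at most $C/u$ on $(u,\infty)$. Then take $u=\sqrt{r\epsilon}$.

**Step 2: The derivative of an expectation.** Let $\phi(A,\mathbb X)$ satisfy $|\phi|\le1$, and put $t=b'-b$. We differentiate $E\phi$ along the segment $b+\lambda t$, $0\le\lambda\le1$, with $(\mathbb X,\xi)$ held fixed.

A *constraint* is a triple $e=(i,j,\sigma)$ with $i\ne j$ and $\sigma=\pm1$. Write $k\in e$ if $k\in\{i,j\}$. For $z\in\mathbb R^N$, define
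$$s_e(z)=R_{ij}-\sigma(z_i-z_j),\qquad\Gamma_e=\{z:s_e(z)=0\},\qquad\dot R_e=R_{ij}X_j^\top t.$$
The signs of the slacks $s_e$ determine $A$. Let $\nu_e$ be the measure $\prod_kf(z_k)\,dz_{-i}$ on $\Gamma_e$. Its mass is at most $\|f\|_\infty$, and using $dz_{-j}$ gives the same measure. Let $\Delta_e\phi$ be the change in $\phi$ when $a_{ij}$ is switched from $0$ to $1$.

Given $\mathbb X$, the integral of $\phi$ over the positions is a Lipschitz function of the radii. By dominated convergence, it is continuously differentiable wherever $R_{ij}\ne R_{ji}$ for all pairs. There, its derivative in $R_{ij}$ is $\sum_\sigma\int\Delta_e\phi\,d\nu_e$. Almost surely, the exceptional set meets our segment in finitely many points. By Fubini's theorem,
$$E_{b'}\phi-E_b\phi=\int_0^1\mathcal D\,d\lambda,\qquad\mathcal D=\sum_eE\Big[\dot R_e\int\Delta_e\phi\,d\nu_e\Big].$$
It suffices to show that $|\mathcal D|\le Cn\sqrt N\|t\|$ for each $\lambda$.

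Call $e$ *retained* if $|R_{ij}-R_{ji}|\ge R_{ij}/N$. By (A.9), the other constraints contribute at most $CN^2\cdot r\|t\|/N=Cn\|t\|$ to $|\mathcal D|$. From now on, sums over $e$ run over retained constraints.

**Step 3: Moving one position.** For $z\in\Gamma_e$ and $k\in e$, let $\rho_k$ be the minimum of $|s_{e'}(z)|$ over all constraints $e'\ne e$ containing $k$, retained or not. Let $\kappa$ be the node of $e$ with the larger value of $\rho_k$, choosing $i$ in a tie. Put
$$\rho=\tfrac12\min\{1/N,\max(\rho_i,\rho_j)\}.$$
Moving $z_\kappa$ by less than $\rho$ changes the sign of no other slack. With $\mathbf e_\kappa$ denoting a coordinate vector,
$$\Delta_e\phi(z)=\frac1\rho\int_{-\rho}^{\rho}\phi(z+u\mathbf e_\kappa)\operatorname{sgn}s_e(z+u\mathbf e_\kappa)\,du. \tag{A.11}$$

Let $f_*(y)=\min_{|u|\le1/N}f(y+u)$, so that $0\le f-f_*\le C/N$. Replacing the factor $f(z_\kappa)$ in $\nu_e$ by $f_*(z_\kappa)$ changes $\mathcal D$ by at most $Cn\|t\|$.

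For $k\in e$ and any $z\in\mathbb R^N$, let $z^\circ$ be the point of $\Gamma_e$ that agrees with $z$ outside coordinate $k$. With $0/0=0$, define
$$U_{e,k}(z)=\dot R_e\,\frac{\operatorname{sgn}s_e(z)}{\rho(z^\circ)}\,\frac{f_*(z_k^\circ)}{f(z_k)}\,1\{\kappa(z^\circ)=k,\ |s_e(z)|<\rho(z^\circ)\},\qquad V_k=\sum_{e\ni k}U_{e,k}.$$
By (A.11),
$$|\mathcal D|\le\Big|E\Big(\phi\sum_kV_k\Big)\Big|+Cn\|t\|. \tag{A.12}$$
For fixed $z_{-k}$, we have
$$\int U_{e,k}\,f(z_k)\,dz_k=0,\qquad\int U_{e,k}^2\,f(z_k)\,dz_k\le\frac{2\dot R_e^2f(z_k^\circ)}{\rho(z^\circ)}. \tag{A.13}$$
Moreover, the functions $U_{e,k}$, $e\ni k$, have disjoint supports in $z_k$. Indeed, each support extends at most halfway from the zero of $s_e$ to the nearest zero of another slack.

**Step 4: A second moment bound.** We use a discrete analogue of the variance bound for Skorokhod integrals (Nualart, 2006). For $l\ne k$, let $U_{e,k}^{(l)}$ and $V_k^{(l)}$ be the same quantities after node $l$ is deleted, with $U_{e,k}^{(l)}=0$ if $l\in e$. Then $V_k^{(l)}$ does not depend on $Z_l$. Both $V_k$ and $V_k^{(l)}$ have mean zero given everything except $Z_k$. Hence
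$$E(V_kV_l)=E\{(V_k-V_k^{(l)})(V_l-V_l^{(k)})\},$$
and therefore
$$E\Big(\sum_kV_k\Big)^2\le\sum_kEV_k^2+\sum_{k\ne l}E(V_k-V_k^{(l)})^2.$$
By disjointness, $V_k^2=\sum_eU_{e,k}^2$ and $(V_k-V_k^{(l)})^2\le2\sum_e(U_{e,k}-U_{e,k}^{(l)})^2$.

Fix $z^\circ\in\Gamma_e$. Deleting $l$ alters $U_{e,k}$ as a function of $z_k$ only if $l$ is the other node of $e$, or if its deletion changes $\rho_i$ or $\rho_j$. There are at most three such $l$. Deleting a node outside $e$ cannot decrease $\rho$, so the second bound in (A.13) also holds for $U_{e,k}^{(l)}$. Integrating gives
$$E\Big(\sum_kV_k\Big)^2\le C\,E\sum_e\dot R_e^2\int\rho^{-1}d\nu_e. \tag{A.14}$$
The next step shows that the right side is finite, which also justifies the expectations above.

**Step 5: Both nodes are rarely blocked.** Define $\rho_i'$ and $\rho_j'$ like $\rho_i$ and $\rho_j$, but using only constraints that involve a third node. Put $\rho'=\max(\rho_i',\rho_j')$. On $\Gamma_e$, the other three constraints between $i$ and $j$ have absolute slacks $2R_{ij}$, $R_{ij}+R_{ji}$ and $|R_{ij}-R_{ji}|$. Thus
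$$\rho^{-1}\le2\big(N+R_{ij}^{-1}+|R_{ij}-R_{ji}|^{-1}+1/\rho'\big).$$
For each $e$, the first term contributes at most $CNr^2\|t\|^2$ to (A.14). By (A.9) and the definition of a retained constraint, the next two contribute at most $Cr\log N\,\|t\|^2$. This is smaller, since $n\gg\log N$.

For the last term, let $\epsilon\le1/N$. Say that $l\notin e$ *blocks* $i$ if $z_l$ is within $\epsilon$ of one of the four points $z_i\pm R_{il}$, $z_i\pm R_{li}$, and similarly for $j$. The event $\rho'\le\epsilon$ means that both $i$ and $j$ are blocked. Under $\nu_e$, the remaining coordinates are independent with density $f$. Blocking by two different nodes therefore has measure at most $C(N\epsilon)^2$.

Blocking of both by one given node $l$ has measure at most $C\epsilon$. It is possible only if
$$|R_{ij}\pm R'\pm R''|\le2\epsilon\quad\text{for some }R'\in\{R_{il},R_{li}\},\ R''\in\{R_{jl},R_{lj}\}.$$
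Condition on $(X_j,\xi_{ij})$. If $(R',R'')=(R_{il},R_{jl})$, then $\pm R'\pm R''=\gamma_l(\pm\xi_{il}\pm\xi_{jl})$, and (A.9) bounds the probability by $C\epsilon/R_{ij}$. In the other three cases, $R'$ is independent of $(X_j,\xi_{ij},R'')$, and (A.10) bounds it by $C\sqrt{\epsilon/r}$. Since $1/r\le N$,
$$E\big[\dot R_e^2\,\nu_e(\rho'\le\epsilon)\big]\le Cr^2\|t\|^2\Big\{(N\epsilon)^2+N\epsilon\Big(\frac\epsilon r+\sqrt{\frac\epsilon r}\Big)\Big\}\le Cr^2\|t\|^2(N\epsilon)^{3/2}.$$

Now $1/\rho'\le N+\int_0^{1/N}1\{\rho'\le\epsilon\}\epsilon^{-2}d\epsilon$. The last term therefore also contributes at most $CNr^2\|t\|^2$. There are fewer than $2N^2$ constraints, so (A.14) is at most $CNn^2\|t\|^2$. By (A.12), $|\mathcal D|\le Cn\sqrt N\|t\|$, which proves the total variation bound.

Finally, choose $b,b'\in\mathcal B$ at distance $2cN^{-1/2-\delta}$, with $c$ so small that $d_{\rm TV}(P_b,P_{b'})\le1/2$. The error probabilities in (3.3) at $b$ and $b'$ then sum to at least $1/2$. $\square$

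### A.3. Proof of Theorem 3

By compactness, there are finitely many balls $B\subset\mathcal X$ and a constant $c>0$ with the following property. For each unit $v\in\mathbb R^{p+1}$, the function $(1,x^\top)v$ has absolute value at least $c$ throughout one of the balls. Hence any parameter at distance at least $\epsilon/c$ from $(\alpha_N,\beta)$ changes $\log\gamma_j$ by at least $\epsilon$, in a common direction, for all $j$ with $X_j$ in that ball.

For each ball and sign, count the ordered pairs with $X_j\in B$ and $\pm\log(|Z_i-Z_j|/\gamma_j)\in(0,\epsilon)$. If all these counts are positive, no such parameter reproduces $A$. The density of $Z_i-Z_j$ is continuous and positive at zero, so for $\epsilon\le1$ each count has mean of order $Nn\epsilon$. Two pairs sharing exactly one node both qualify with probability $O(r^2\epsilon^2)$. The variance is therefore $O(Nn\epsilon+N^3r^2\epsilon^2)$. Take $\epsilon=T/(Nn)$. By Chebyshev's inequality, all counts are positive with probability at least $1-C/T-C/N$. This proves the upper bound.

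For the lower bound, generate the networks for $b$ and $b'$ from the same positions and features. They differ with probability at most
$$2N^2\|f\|_\infty\,r\,E|e^{X^\top b}-e^{X^\top b'}|\le CNn\|b-b'\|.$$
The two-point argument of Appendix A.2 completes the proof. $\square$

## REFERENCES

Abowd, J. M., Kramarz, F., and Margolis, D. N. (1999), "High Wage Workers and High Wage Firms," *Econometrica*, 67, 251–333.

Arias-Castro, E., Channarond, A., Pelletier, B., and Verzelen, N. (2021), "On the Estimation of Latent Distances Using Graph Distances," *Electronic Journal of Statistics*, 15; arXiv:1804.10611.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Chang, X., Huang, D., and Wang, H. (2019), "A Popularity-Scaled Latent Space Model for Large-Scale Directed Social Network," *Statistica Sinica*, 29, 1277–1299.

Chernozhukov, V., and Hong, H. (2004), "Likelihood Estimation and Inference in a Class of Nonregular Econometric Models," *Econometrica*, 72, 1445–1480.

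Dani, V., Díaz, J., Hayes, T. P., and Moore, C. (2021), "Reconstruction of Random Geometric Graphs: Breaking the Ω(r) Distortion Barrier," arXiv:2107.14323.

Díaz, J., McDiarmid, C., and Mitsche, D. (2020), "Learning Random Points from Geometric Graphs or Orderings," *Random Structures & Algorithms*, 57; arXiv:1809.09879.

Gao, Z., Huang, D., Pan, R., and Wang, H. (2026), "Popularity Regression-Based Latent Space Model for Large-Scale Sparse Network Analysis," arXiv:2609.37284.

Graham, B. S. (2017), "An Econometric Model of Network Formation with Degree Heterogeneity," *Econometrica*, 85, 1033–1063.

Hashimoto, T. B., Sun, Y., and Jaakkola, T. S. (2015), "Metric Recovery from Directed Unweighted Graphs," *Proceedings of AISTATS*; arXiv:1411.5720.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002), "Latent Space Approaches to Social Network Analysis," *Journal of the American Statistical Association*, 97, 1090–1098.

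Ibragimov, I. A., and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, Springer.

Li, J., Wu, S., Cui, C., Xu, G., and Zhu, J. (2023), "Statistical Inference on Latent Space Models for Network Data," arXiv:2312.06605.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics* (2nd ed.), Springer.

Tian, Y., Sun, J., and He, Y. (2026), "Bridging Theory and Practice: Statistical Inference for Latent Space Models of Networks," arXiv:2605.08677.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
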